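# The Minimax Sample Complexity of Best Assortment Identification in MNL Bandits with Linear Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many choices are needed to identify the revenue-maximizing assortment of at most $K$ out of $N$ items, under a multinomial logit (MNL) model with $d$-dimensional linear utilities. For revenue gap $\Delta$, the best previous bound, due to Lee and Oh (2026), has leading term $\tilde O(d\log(N/\delta)/\Delta^2)$ and requires mixed-integer programming. We show that, for small $\Delta$ and $N\ge2\max\{K,d^4\}$, the minimax sample complexity is
$$\Theta\!\left(\frac1{\Delta^2}\left[\log\frac1\delta+\frac{d\,\big(\min\{d,\log N\}+\log(1/\delta)\big)}{K^2\,\big(1+(K-1)e^{-B}\big)^2}\right]\right),$$
where $B$ bounds the norm of the parameter. The cost of the dimension thus falls by a factor of at least $K^2$, and of order $K^4$ for fixed $B$. Our algorithm runs in polynomial time and allows arbitrary revenues. It has no $1/(\kappa\Delta)$ term, and it adapts to an unknown gap at a doubly logarithmic price. The lower bound holds for all adaptive algorithms.

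## 1. Introduction

A seller can display at most $K$ of $N$ items. Each customer buys one displayed item or leaves, according to an MNL model whose utilities are linear in known $d$-dimensional features. In *best assortment identification* (BSI), the seller must find the assortment of highest expected revenue with probability $1-\delta$, using few customers.

Lee and Oh (2026) gave the first guarantee for this problem. For a fixed parameter radius $B$, their algorithm uses
$$\tilde O\!\left(\frac{d\log(N/\delta)}{\Delta^2}+\frac{d\log(N/\delta)}{\kappa\Delta}+\frac{d^2\log(N/\delta)}{\kappa}\right)\tag{1}$$
samples, the last term being its warm-up. Here $\Delta$ is the revenue gap between the two best assortments, and $1/\kappa=O(K^2e^{3B})$ is a curvature constant. The algorithm solves mixed-integer programs. Its polynomial-time variant multiplies the first two terms by a factor bounded by $O(Ke^B)$. Lee and Oh regard the leading term as optimal up to $\log N$, by comparison with a lower bound of Gupta et al. (2021).

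We show that the leading term can be reduced by a polynomial factor in $K$. Let $v_i$ and $r_i$ be the MNL weight and the revenue of item $i$, and let $R^\star$ be the optimal revenue. The optimal assortment consists of the at most $K$ items with the largest positive *advantages* $v_i(r_i-R^\star)$, and these advantages sum to $R^\star\le1$. An item that competes for the last slot therefore has advantage at most $1/K$, so its weight is needed only to relative accuracy about $K\Delta$. The one quantity needed to accuracy $\Delta$ is the scalar $R^\star$. We learn it from realized revenues, at a cost that does not involve $d$.

The paper makes three contributions.

- **A design adapted to the capacity.** We estimate all weights to the accuracy just described, using $O(d+\log K)$ distinct assortments that are computed in polynomial time (Theorem 3.5).
- **A smaller sample complexity.** Our algorithm attains the rate in the abstract, plus one gap-free term $\tilde O(d\,e^{B}\log(N/\delta))$ (Theorem 4.1). It needs neither $\kappa$ nor $B$ as input. For $K\ge d$, the leading term depends on neither $d$ nor $N$.
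- **A matching lower bound.** The dependence on $d,N,K,B,\delta$ and $\Delta$ is optimal up to an absolute constant in the stated regime (Theorem 4.3 and Corollary 4.4). In particular, the factor $\min\{d,\log N\}$ is necessary.

## 2. Related Work

**MNL bandits.** Rusmevichientong et al. (2010) describe optimal assortments through the scores $v_i(r_i-z)$. Without features, Yang (2021) and Karpov and Zhang (2022) bound the cost of BSI by sums over all $N$ items, with item-level gaps that are not directly comparable to $\Delta$. We take the term "advantage" from the latter paper. With features, Lee and Oh (2024) show that regret decreases with $K$ when revenues are uniform, and Han et al. (2025) give sharp confidence regions for the maximum likelihood estimator. Chen et al. (2018) remove the dependence on $N$ from the uncapacitated regret problem by a one-dimensional search for $R^\star$. We borrow that idea. Under a capacity constraint the assortments visited by the search depend on the unknown weights, so we must show that the search tolerates errors in them.

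**Pure exploration in linear models.** Design-based identification goes back to Soare et al. (2014), and Jun et al. (2021) treat logistic feedback. Gupta et al. (2021) identify the single best *item* from MNL feedback and prove a lower bound in terms of the *utility* gap. Maiti et al. (2026) study how much adaptivity helps in finding an $\varepsilon$-best arm of a linear bandit. Our lower bound uses the change-of-measure method (Kaufmann et al., 2016). It also controls likelihood ratios through the regret of online gradient descent (Zinkevich, 2003), a device familiar from confidence sets (Jun et al., 2017).

**Estimation tools.** We use inverse sampling (Haldane, 1945) with the exponential clocks of Huber (2017); see Mendo (2024) for related estimators of log odds. We also use volumetric spanners (Hazan et al., 2014), computed by a form of the local search of Bhaskara et al. (2023). These tools are not new, but we prove the versions we need.

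## 3. Capacity-Aware Design for the MNL Model

### 3.1 Notation

Let $[N]=\{1,\dots,N\}$ and $1\le K\le N$. An assortment is a set $S\subseteq[N]$ with $|S|\le K$, possibly empty. Norms are Euclidean. The symbols $O,\Omega,\Theta$ hide absolute constants only. Running times count operations on real numbers.

### 3.2 MNL Model

Item $i$ has a known feature vector $a_i\in\mathbb R^d$ with $\|a_i\|\le1$. Its utility is $u_i=a_i^\top\theta^\star$ and its weight is $v_i=e^{u_i}$, where $\theta^\star$ is unknown and $\|\theta^\star\|\le B$. The outside option $0$ has $a_0=0$ and $v_0=1$. Each offer of $S$ independently returns $i\in S\cup\{0\}$ with probability
$$p(i\mid S)=\frac{v_i}{W(S)},\qquad W(S):=1+\sum_{j\in S}v_j.$$
We use three constants:
$$\omega_B:=1+(K-1)e^{-B},\qquad \kappa_1:=\min_{i\in[N]}\frac{v_i}{(1+v_i)^2},\qquad D:=K+\min\{N,5^d\}\le2N.$$
The constant in (1) is $\kappa=\min_{S}\min_{i\in S}p(i\mid S)\,p(0\mid S)$, and $\kappa_1$ is the same minimum over singletons. Hence $1/\kappa_1\le\min\{1/\kappa,\,4e^B\}$.

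### 3.3 Linear Measurements from Choices

A *comparison* consists of a nonempty set $G\subseteq[N]$, a reference $o\in(\{0\}\cup[N])\setminus G$, and integer quotas $m_j\ge1$ for $j\in G$. The set $S=(G\cup\{o\})\setminus\{0\}$ must be an assortment.

To run the comparison, offer $S$ repeatedly and give each offer an independent, simulated $\mathrm{Exp}(1)$ duration. Stop once every $j\in G$ has been chosen at least $m_j$ times and $o$ at least $\sum_jm_j$ times. Let $T_j$ be the time of the $m_j$-th choice of $j$. Split the first $\sum_jm_j$ interarrival times of $o$ into consecutive blocks of sizes $m_j$, and let $T'_j$ be the sum of block $j$. The output is $Y_j:=\log(T'_j/T_j)$.

The *load* of the comparison is the larger of $\max_jm_j/p(j\mid S)$ and $\sum_jm_j/p(o\mid S)$.

**Lemma 3.1 (Comparisons).**

(i) The errors $\xi_j:=Y_j-(u_j-u_o)$ are independent, and $\mathbb Ee^{t\xi_j}\le\exp(8t^2/(3m_j))$ for $|t|\le m_j/2$.

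(ii) If all $m_j\ge L$, then with probability at least $1-2|G|e^{-L}$ the number of offers is at most nine times the load.

Only $2d$ items need to be measured in this way.

**Lemma 3.2 (Spanner).** Given $b_1,\dots,b_N\in\mathbb R^d$, one can compute in polynomial time a set $J$ of at most $2d$ indices of nonzero vectors, and coefficients $\gamma_i\in\mathbb R^J$, such that $b_i=\sum_{j\in J}\gamma_{ij}b_j$ and $\|\gamma_i\|^2\le3$ for all $i$. The $\gamma_i$ lie in a subspace of dimension at most $d$.

Give each item a reference $o(i)$ and a scale $c_i>0$, and apply Lemma 3.2 to $b_i=(a_i-a_{o(i)})/\sqrt{c_i}$. For $\alpha>0$ and $L\ge1$, let
$$m(c):=\left\lceil L+\frac{L}{\alpha^2c}\right\rceil.$$
Partition $J$ into comparisons in which $j$ has reference $o(j)$ and quota $m(c_j)$. Run them independently and set
$$X_i:=\sqrt{c_i}\,\sum_{j\in J}\gamma_{ij}Y_j/\sqrt{c_j}.$$

**Lemma 3.3 (Confidence bound).** With probability at least $1-2\min\{N,5^d\}e^{-L}$,
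$$|X_i-(u_i-u_{o(i)})|\le14\alpha\sqrt{c_i}\quad\text{for all }i\in[N].$$
Also, a single output with quota $m(c)$ has error at most $4\alpha\sqrt c$ in absolute value, with probability at least $1-2e^{-L}$.

These lemmas are proved in Appendix A.1.

### 3.4 The Design

Fix a failure level $\delta'\in(0,1)$ and let $L=\log(8D/\delta')$.

**Warm-up.** Use Section 3.3 with $o(i)=0$, $c_i=1$, $\alpha=1/50$ and one item per comparison. Set $w_i:=e^{X_i}/\sqrt2$.

**Proposition 3.4 (Warm-up).** With probability at least $1-\delta'$, the warm-up uses $O(dL/\kappa_1)$ offers and
$$w_i\le v_i\le2w_i\quad\text{for all }i\in[N].\tag{2}$$

**Accuracy target.** Let $\omega:=1+(K-1)\min\{1,w_1,\dots,w_N\}$. Under (2), we have $\omega_B/2\le\omega\le K$, and $W(T)\ge\omega$ whenever $|T|=K-1$.

For positive intervals $[\underline v_i,\overline v_i]$, write $\phi_i:=\overline v_i/\underline v_i-1$. We call the intervals *$\epsilon$-accurate* if, for all $i$,
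$$\underline v_i\le v_i\le\overline v_i,\qquad\phi_i\le1,\qquad\phi_i\min\{v_i,1/K\}\le\epsilon(\omega+v_i).\tag{3}$$
The last condition tolerates a relative error of $K\omega\epsilon$, which is the source of the saving.

**Construction.** Set $\alpha:=K\omega\epsilon/60$ and divide the items into three classes. For each band $(2^k,2^{k+1}]$ that contains the value $w_i$ of a medium item, fix one such item as the *representative* of the band.

| Class | Condition | Reference $o(i)$ | Scale $c_i$ |
|---|---|---|---|
| Light | $w_i\le1$ | $0$ | $\max\{1,1/(Kw_i)\}$ |
| Medium | $1<w_i\le\omega^2$ | representative of its band | $1$ |
| Heavy | $w_i>\omega^2$ | $0$ | $w_i$ |

Compute the spanner $J$ for these references and scales, and form comparisons as follows.

- For a light $j\in J$, let $q_j$ be the largest power of two not exceeding $\min\{K,1/w_j\}$. For each $q$, split the items with $q_j=q$ into groups of size $q$ and at most one smaller group. Each group is one comparison.
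- Each medium or heavy $j\in J$ has its own comparison. Medium items exist only if $K\ge2$, so this is feasible.
- In addition, each representative $o$ is compared with the outside option, with quota $m\big((1+w_o/\omega)^2\big)$. Call the output $\widetilde Y_o$.

For light and heavy items, let $\hat u_i=X_i$ and $\beta_i=14\alpha\sqrt{c_i}$. For medium items, let $\hat u_i=X_i+\widetilde Y_{o(i)}$ and $\beta_i=14\alpha+4\alpha(1+w_{o(i)}/\omega)$. Return
$$[\underline v_i,\overline v_i]:=[w_i,2w_i]\cap[e^{\hat u_i-\beta_i},e^{\hat u_i+\beta_i}],$$
or $[w_i,2w_i]$ if the intersection is empty.

**Theorem 3.5 (Design guarantee).** Fix $w$ satisfying (2), and let $\epsilon>0$. With probability at least $1-\delta'$, the intervals are $\epsilon$-accurate and the number of offers is
$$O\!\left(\frac{(d+K)L}{K^2\omega_B^2\epsilon^2}+\frac{dL}{\kappa_1}\right).$$

Proposition 3.4 and Theorem 3.5 are proved in Appendix A.2.

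## 4. Best Assortment Identification with Linear Utilities

Items have known revenues $r_i\in[0,1]$, and $r_0=0$. Let $R(S):=\sum_{i\in S}r_iv_i/W(S)$. As in Lee and Oh (2026), we assume that $R$ has a unique maximizer $S^\star$. Put $R^\star:=R(S^\star)$ and $\Delta:=R^\star-\max_{S\ne S^\star}R(S)$. We write $\tau$ for the total number of offers.

To *estimate* the mean of a $[0,1]$-valued variable to accuracy $x$ at level $\delta'$ is to average $\lceil\log(2/\delta')/(2x^2)\rceil$ fresh samples. By Hoeffding's inequality, the error exceeds $x$ with probability at most $\delta'$.

### 4.1 Algorithm

Step 1 runs once. Steps 2–4 run in phases $s=1,2,\dots$, with $\epsilon=2^{-s}$ and $\delta_s=\delta/(10s^2)$.

**Step 1: Warm-up.** Compute $w$ at level $\delta/4$. This fixes the comparisons of Section 3.4.

**Step 2: Weight intervals.** Run the design with accuracy $\epsilon$ at level $\delta_s$. Quotas do not decrease with $s$, so each comparison resumes where it stopped and keeps its earlier choices and durations. Let $S(z)$ be an assortment maximizing $\sum_{i\in S}\overline v_i(r_i-z)$. It is found by sorting.

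**Step 3: Revenue search.** Start with $\ell=0$ and $\chi=1$. While $\chi>\epsilon$:

1. Estimate $R(S(\ell+7\chi/8))$ to accuracy $\chi/8$ at level $\delta_s\epsilon/(8\chi)$.
2. If the estimate is at least $\ell+\chi/4$, set $\ell\leftarrow\ell+\chi/8$.
3. Set $\chi\leftarrow7\chi/8$.

The candidate is $\widehat S:=S(\ell)$.

**Step 4: Stopping rule.** Estimate $R(\widehat S)$ by $\hat\rho$, to accuracy $\epsilon$ at level $\delta_s$. Put $z^\pm=\hat\rho\pm\epsilon$ and
$$y:=\max\Big\{0,\ \max_{j\notin\widehat S}\overline v_j(r_j-z^-)\Big\},\qquad U:=\{i\in\widehat S:\underline v_i(r_i-z^+)\le y\}.$$
Stop and return $\widehat S$ if both of the following hold, checked in order.

(a) Either $y=0$, or $|\widehat S|=K$ and $y\le1$.

(b) Either $U=\emptyset$, or $U=\{h\}$ and the following test passes. Offer $T=\widehat S\setminus\{h\}$ and credit the outside option with revenue $y$. Estimate the resulting mean $\mu=R(T)+y/W(T)$ by $\hat\mu$, to accuracy $\epsilon$ at level $\delta_s$. The test passes if $\hat\mu+\epsilon<z^-$.

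The test in (b) handles an item that carries most of the weight of $\widehat S$. The advantage of such an item can be too sensitive to $R^\star$ to be certified from the intervals.

### 4.2 Sample Complexity

Define
$$\Psi(\delta):=\log\frac1\delta+\frac{d\,\big(\min\{d,\log N\}+\log(1/\delta)\big)}{K^2\omega_B^2}.$$

**Theorem 4.1 (Sample complexity).** Let $\delta\in(0,1/2]$ and $\bar\delta:=\delta/\log(e/\Delta)$. With probability at least $1-\delta$, the algorithm returns $S^\star$ after
$$\tau=O\!\left(\frac{\Psi(\bar\delta)}{\Delta^2}+\frac{d\log(D/\bar\delta)}{\kappa_1}\right)$$
offers, in time $O(K\tau)+\mathrm{poly}(N,d,\log(1/\Delta))$.

If a lower bound $\Delta_0\in(0,\Delta]$ is known, run Steps 1–3 once with $\epsilon=\Delta_0/6$ and level $\delta/4$, and return $\widehat S$. The same guarantee then holds with $(\Delta_0,\delta)$ in place of $(\Delta,\bar\delta)$.

**Discussion of Theorem 4.1.** Compared with (1), the part of the leading term that depends on $d$ and $N$ is divided by $K^2\omega_B^2$. This factor is at least $K^2$ for every $B$, and at least $K^4e^{-2B}$. If $K\omega_B\ge d$, then $\Psi(\delta)=O(\log(1/\delta))$, the cost of estimating one mean.

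The $1/(\kappa\Delta)$ term is absent, and the additive term falls from $d^2/\kappa$ to $d/\kappa_1$. These two gains, and the polynomial running time, hold for every $K$. Appendix B.1 contains the proof.

**Corollary 4.2 (Uniform revenues).** Suppose all $r_i=1$. Omit Steps 3–4, and return a set $S$ of size $K$ as soon as $\underline v_i>\overline v_j$ for all $i\in S$ and $j\notin S$. With probability at least $1-\delta$, the output is $S^\star$ and
$$\tau=O\!\left(\Big(\frac{d+K}{K^2\omega_B^2\Delta^2}+\frac d{\kappa_1}\Big)\log\frac D{\bar\delta}\right).$$

**Discussion of Corollary 4.2.** For this case, the appendix of Lee and Oh (2026) has leading coefficient $d\min\{1,e^B/K\}$. Ours is smaller by a factor of at least $K\omega_B/2$. See Appendix B.3 for the proof.

### 4.3 Lower Bound

Fix $d,N,K,B,\delta$ and $\Delta_0>0$. Let $T^\star$ be the least $n$ such that some adaptive, randomized algorithm with at most $n$ offers returns $S^\star$ with probability at least $1-\delta$ on every instance with $\Delta\ge\Delta_0$. The algorithm may know everything except $\theta^\star$. By truncation, any high-probability bound on $\tau$ over this class also bounds $T^\star$.

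**Theorem 4.3 (Lower bound).** Let $B\ge1$, $d\ge3$, $N\ge2\max\{K,d^4\}$, $\delta\le1/8$ and $\Delta_0\le10^{-4}/(K\omega_B)$. Then $T^\star=\Omega(\Psi(\delta)/\Delta_0^2)$.

**Corollary 4.4 (Minimax rate).** If in addition $\Delta_0\le e^{-B/2}/(K\omega_B)$, then $T^\star=\Theta(\Psi(\delta)/\Delta_0^2)$.

**Discussion of Theorem 4.3.** The range of $\Delta_0$ is natural, because $\Delta\le1/(K\omega_B)$ whenever $|S^\star|=K$. This follows from Lemma B.4(i) and (iii), since any $K-1$ items have $W\ge\omega_B$.

There is no conflict with the bound $\Omega(d\log(1/\delta)/\Delta^2)$ of Gupta et al. (2021), where $\Delta$ is a utility gap. In our hard instances the utility gap is of order $K\omega_B$ times the revenue gap, which accounts for the factor $K^2\omega_B^2$. Both results are proved in Appendix B.4.

## 5. Conclusion

Identifying the best assortment requires a fine estimate of one scalar and much coarser estimates of the weights. Treating these tasks separately gives a polynomial-time algorithm with the minimax small-gap rate. We do not claim that the additive term $d\log(D/\delta)/\kappa_1$ is optimal, and we leave the exact rate for $N<2\max\{K,d^4\}$ open. The results are theoretical, and the constants have not been tuned.

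## A. Supplementary Material for Section 3

### A.1 Proofs of Lemmas 3.1–3.3

**Proof of Lemma 3.1.** Continue the offers forever. They form a unit-rate Poisson process. By thinning, the choices of the different $i\in S\cup\{0\}$ form independent Poisson processes with rates $p(i\mid S)$. Hence the variables $p(j\mid S)T_j$ and $p(o\mid S)T'_j$, $j\in G$, are all independent, with laws $\mathrm{Gamma}(m_j,1)$.

Since $p(j\mid S)/p(o\mid S)=e^{u_j-u_o}$, the error $\xi_j$ is the logarithm of the ratio of these two variables. For $m=m_j$ and $|t|\le m/2$, the Weierstrass product gives
$$\mathbb Ee^{t\xi_j}=\frac{\Gamma(m+t)\Gamma(m-t)}{\Gamma(m)^2}=\prod_{k\ge m}\Big(1-\frac{t^2}{k^2}\Big)^{-1}\le\exp\Big(\frac{4t^2}3\sum_{k\ge m}k^{-2}\Big)\le\exp\Big(\frac{8t^2}{3m}\Big).$$

For (ii), consider an outcome of probability $p$ that must occur $m\ge L$ times. With $n=\lceil8m/p\rceil\le9m/p$, Chernoff's bound gives $\mathbb P(\mathrm{Bin}(n,p)<m)\le e^{-np/8}\le e^{-L}$. There are $|G|+1\le2|G|$ such outcomes. ∎

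**Proof of Lemma 3.2.** Work in the span of the $b_i$, of dimension $d'\le d$. If $d'=0$, take $J=\emptyset$. Otherwise write $M_J=\sum_{j\in J}b_jb_j^\top$.

Initialize $J$ with $d'$ vectors, each farthest from the span of the earlier ones. If these distances are $h_1,\dots,h_{d'}$, then $\det M_J=\prod_kh_k^2$. In the associated Gram–Schmidt basis, the $k$-th coordinate of every $b_i$ has absolute value at most $h_k$. By Hadamard's inequality, $\det M_{J'}\le(2d)^{d'}\prod_kh_k^2$ whenever $|J'|\le2d$.

While some $i$ has leverage $b_i^\top M_J^{-1}b_i>3$, add it to $J$. Members of $J$ have leverage at most $1$, so $i$ is new, and the determinant grows by a factor above $4$. If now $|J|=2d+1$, delete a member of smallest leverage. The leverages of the members sum to $d'$, so more than half of the determinant remains. Each iteration therefore at least doubles $\det M_J$, and there are at most $d\log_2(2d)$ iterations.

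At termination put $\gamma_{ij}=b_j^\top M_J^{-1}b_i$. Then $\sum_j\gamma_{ij}b_j=b_i$ and $\|\gamma_i\|^2=b_i^\top M_J^{-1}b_i\le3$. Finally, $\gamma_i$ is a linear function of $b_i$. ∎

**Proof of Lemma 3.3.** Let $\zeta_j=\xi_j/\sqrt{c_j}$. Since $Y_j/\sqrt{c_j}=b_j^\top\theta^\star+\zeta_j$,
$$X_i-(u_i-u_{o(i)})=\sqrt{c_i}\,\langle\gamma_i,\zeta\rangle.$$

Fix a unit vector $h\in\mathbb R^J$ and let $t=L/(2\alpha)$. The quotas satisfy $m_j\ge L/(\alpha\sqrt{c_j})$ by the AM–GM inequality, and $c_jm_j\ge L/\alpha^2$. So Lemma 3.1(i) applies at $th_j/\sqrt{c_j}$ and gives $\mathbb Ee^{t\langle h,\zeta\rangle}\le e^{2L/3}$. By Markov's inequality for $\pm h$,
$$\mathbb P(|\langle h,\zeta\rangle|>4\alpha)\le2e^{2L/3-2L}\le2e^{-L}.$$
The case of one coordinate is the second claim.

If $N\le5^d$, apply this bound to the directions of the $\gamma_i$. Otherwise apply it to a $1/2$-net, of size at most $5^d$, of the unit sphere of their span. The projection of $\zeta$ onto that span then has norm at most $8\alpha$. In both cases $|\langle\gamma_i,\zeta\rangle|\le8\sqrt3\,\alpha\le14\alpha$ for all $i$. ∎

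### A.2 Proofs of Proposition 3.4 and Theorem 3.5

**Proof of Proposition 3.4.** Lemma 3.3 gives $|X_i-u_i|\le0.28<\frac12\log2$, which implies (2). There are at most $\min\{N,2d\}\le D$ comparisons. Each has load $m(1)(1+v_j)\max\{1,1/v_j\}=O(L/\kappa_1)$, so Lemma 3.1(ii) bounds the cost. The total failure probability is at most $4De^{-L}\le\delta'$. ∎

**Proof of Theorem 3.5.** There are at most $\lceil2\log_2K\rceil\le2K$ representatives. Apply Lemma 3.3 to the $X_i$ and to each $\widetilde Y_o$, and Lemma 3.1(ii) to each comparison. The total failure probability is at most
$$\big(2\min\{N,5^d\}+2|J|+8K\big)e^{-L}\le8De^{-L}=\delta'.$$
Assume that no failure occurs.

**Accuracy.** We have $|\hat u_i-u_i|\le\beta_i$. Together with (2), this gives the first two conditions in (3). Since $e^x-1\le x/\log2$ on $[0,\log2]$, we also have $\phi_i\le3\beta_i$. It remains to show
$$\beta_i\min\{v_i,1/K\}\le\frac{20\alpha}K\Big(1+\frac{v_i}\omega\Big)=\frac{\epsilon(\omega+v_i)}3.$$

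- For a light item with $c_i=1$, we have $\beta_i=14\alpha$.
- For a light item with $c_i=1/(Kw_i)$, use $\min\{v_i,1/K\}\le\sqrt{v_i/K}$. The left side is at most $14\sqrt2\,\alpha/K$.
- For a medium item, $w_{o(i)}\le2v_i$, so $\beta_i\le18\alpha+8\alpha v_i/\omega$.
- For a heavy item, $\sqrt{w_i}\le w_i/\omega$, so $\beta_i\le14\alpha v_i/\omega$.

**Cost.** Let $\bar m=L/\alpha^2$, so that $m(c)\le2L+\bar m/c$. Note that $1+v_j$ and $1/v_j$ are at most $1/\kappa_1$. We sum the loads.

*Light groups.* A group $G$ with parameter $q$ has $W(G)\le3$. Thus $p(0\mid G)\ge1/3$ and $p(j\mid G)\ge w_j/3$. Also $c_j\ge1$ and $1/(c_jw_j)=\min\{K,1/w_j\}<2q$. The load is therefore at most $6\bar mq+12L|G|/\kappa_1$. The values $q$ sum to at most $2d$ over the full groups, and to at most $2K$ over the others.

*Medium items.* Both $v_j$ and $v_{o(j)}$ exceed $1$, and they differ by a factor of at most $4$. Each is chosen with probability at least $1/6$, so the load is at most $6(2L+\bar m)$.

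*Heavy items.* The load is $m(w_j)(1+v_j)\le2L/\kappa_1+3\bar m$.

*Representatives.* Since $1+v_o\le3w_o$, the load is at most $6Lw_o+3\bar m\min\{w_o,\omega^2/w_o\}$. There is at most one representative per dyadic band. Summing the geometric series gives $O(L/\kappa_1+\bar m\omega)$.

As $\omega\le K$, the total load is $O(\bar m(d+K)+dL/\kappa_1)$. Substitute $\alpha=K\omega\epsilon/60$ and $\omega\ge\omega_B/2$. ∎

## B. Supplementary Material for Section 4

### B.1 Proof of Theorem 4.1

Assume (2) in Lemmas B.1–B.4. Call a phase *good* if its intervals are $\epsilon$-accurate and every estimate in Steps 3–4 meets its stated accuracy. The following lemmas are proved in Appendix B.2.

**Lemma B.1 (Search).** In a good phase with $\epsilon\le\Delta/6$, the candidate is $\widehat S=S^\star$.

**Lemma B.2 (Correctness).** If the algorithm stops in a good phase, it returns $S^\star$.

**Lemma B.3 (Stopping).** In a good phase with $\epsilon\le\Delta/6$, the algorithm stops.

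**Proof of Theorem 4.1.** Condition on a warm-up that satisfies Proposition 3.4. Give each comparison its own infinite stream of choices and durations. The intervals of phase $s$, and the cumulative number of offers in Step 2 through phase $s$, are those of one run of the design on these streams with the quotas of phase $s$. So Theorem 3.5 applies to them.

Consider the widths used in Step 3 in reverse order, indexed by $k=0,1,\dots$. The $k$-th lies in $(\epsilon(8/7)^k,\epsilon(8/7)^{k+1}]$. Hence the levels in Step 3 sum to at most $\delta_s$, and its cost is
$$O\Big(\epsilon^{-2}\sum_{k\ge0}(7/8)^{2k}\big(k+\log(1/\delta_s)\big)\Big)=O\big(\epsilon^{-2}\log(1/\delta_s)\big).$$
Step 4 has the same order of cost and fails with probability at most $2\delta_s$. Both steps use fresh samples, so these bounds hold conditionally on the past. The total failure probability is at most $\delta/4+4\sum_s\delta_s<\delta$.

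Suppose that nothing fails. By Lemmas B.2 and B.3, the algorithm returns $S^\star$ by phase $s^\star=\lceil\log_2(6/\Delta)\rceil$, and $\log(1/\delta_{s^\star})=O(\log(1/\bar\delta))$. Therefore
$$\tau=O\!\left(\frac{\log(1/\bar\delta)}{\Delta^2}+\frac{(d+K)\log(D/\bar\delta)}{K^2\omega_B^2\Delta^2}+\frac{d\log(D/\bar\delta)}{\kappa_1}\right).$$
It remains to observe that, for every $\delta\le1/2$,
$$\frac{(d+K)\log(D/\delta)}{K^2\omega_B^2}=O(\Psi(\delta)).\tag{4}$$
If $d\ge K$, this holds because $D\le2\min\{N,5^d\}$. If $d<K$, then $\log D\le2K$, and the left side is at most $4+2\log(1/\delta)$.

The computation consists of two spanners, $O(\log^2(e/\Delta))$ sorts, one matrix–vector product per phase, and running sums of the observations. The variant with known $\Delta_0$ follows from Lemma B.1 and the same cost bounds for a single phase. ∎

### B.2 Proofs of Lemmas for Theorem 4.1

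For every assortment $S$ and real $z$,
$$W(S)\,(R(S)-z)=\sum_{i\in S}v_i(r_i-z)-z.\tag{5}$$
Let $\eta_i:=v_i(r_i-R^\star)\le v_i$. By (5), $\sum_{i\in S^\star}\eta_i=R^\star$, and for $S\ne S^\star$,
$$\sum_{i\in S^\star\setminus S}\eta_i-\sum_{j\in S\setminus S^\star}\eta_j=W(S)\,(R^\star-R(S))\ge\Delta W(S).\tag{6}$$
Uniqueness implies $S^\star\ne\emptyset$. For $i\in S^\star$, write $W_i:=W(S^\star\setminus\{i\})$.

**Lemma B.4 (Advantages).**

(i) Every $i\in S^\star$ has $\eta_i\ge\Delta W_i$.

(ii) If $|S^\star|<K$, every $j\notin S^\star$ has $r_j\le R^\star-\Delta$.

(iii) If $|S^\star|=K$, then $\min_{i\in S^\star}\eta_i\le1/K$. Moreover, $W_i\ge\omega$ and $\eta_i-\eta_j\ge\Delta(W_i+v_j)$ for $i\in S^\star$ and $j\notin S^\star$.

(iv) If the intervals are $\epsilon$-accurate, every $j\notin S^\star$ satisfies
$$(\overline v_j-v_j)(r_j-R^\star)\le\epsilon(\omega+v_j)\,\mathbf 1\{\eta_j>0\}.$$

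*Proof.* For (i)–(iii), apply (6) to the sets obtained by deleting $i$, adding $j$, and exchanging $i$ for $j$. In (iii), the $K$ advantages sum to $R^\star\le1$.

In (iv), the left side is nonpositive if $\eta_j\le0$. If $\eta_j>0$, then $|S^\star|=K$ by (ii), and $\eta_j\le\min\{v_j,1/K\}$ by (iii). The left side is at most $\phi_j\eta_j$, and (3) applies. ∎

**Proof of Lemma B.1.** We first show that
$$R^\star-R(S(z))\le4(R^\star-z)\quad\text{for all }z\le R^\star.\tag{7}$$
Write $S=S(z)$, $x=R^\star-z$ and $g=R^\star-R(S)$. We may assume $S\ne S^\star$. Let $P=\{j\in S\setminus S^\star:\eta_j>0\}$.

If $P\ne\emptyset$, then $|S^\star|=K$, so the $j\in P$ can be matched to distinct items $i(j)\in S^\star\setminus S$. By (6) and Lemma B.4(i), (iii),
$$gW(S)\ge\sum_{j\in P}(\eta_{i(j)}-\eta_j)\ge\Delta\sum_{j\in P}(\omega+v_j).$$
This also holds if $P=\emptyset$. Lemma B.4(iv) and $\epsilon\le\Delta/2$ now give
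$$\sum_{j\in S\setminus S^\star}(\overline v_j-v_j)(r_j-R^\star)\le\tfrac12gW(S).$$
In words, each estimation error is charged to a separate exchange, so the errors do not accumulate over the $K$ slots.

For $i\in S^\star$ we have $\overline v_i(r_i-z)\ge\eta_i$, and always $\overline v_j\le2v_j$. By the definition of $S(z)$ and (6),
$$\begin{aligned}0&\le\sum_{j\in S\setminus S^\star}\overline v_j(r_j-z)-\sum_{i\in S^\star\setminus S}\overline v_i(r_i-z)\\&\le\sum_{j\in S\setminus S^\star}\eta_j+\tfrac12gW(S)+2xW(S)-\sum_{i\in S^\star\setminus S}\eta_i=\big(2x-\tfrac g2\big)W(S).\end{aligned}$$
This proves (7).

Next we show that the search preserves $R^\star\in[\ell,\ell+\chi]$. Let $z=\ell+7\chi/8$. If the estimate is at least $\ell+\chi/4$, then $R^\star\ge R(S(z))\ge\ell+\chi/8$, as required. Otherwise $R(S(z))<\ell+3\chi/8$. Then $R^\star<z$, because $0\le R^\star-z\le\chi/8$ and (7) would give
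$$R(S(z))\ge z-3(R^\star-z)\ge\ell+\chi/2.$$

At the end $0\le R^\star-\ell\le\epsilon$. By (7), $R^\star-R(\widehat S)\le4\epsilon<\Delta$, so $\widehat S=S^\star$. ∎

**Proof of Lemma B.2.** Let $\rho=R(\widehat S)\in[z^-,z^+]$ and $f_i=v_i(r_i-\rho)$. By (5), $\sum_{i\in\widehat S}f_i=\rho$. The definitions of $y$ and $U$ give $f_j\le y$ for $j\notin\widehat S$, and $f_i>y$ for $i\in\widehat S\setminus U$. If $U=\{h\}$, then (5) applied to $T$ gives
$$\mu=\rho-\frac{f_h-y}{W(T)}.\tag{8}$$
Passing the test implies $\mu<z^-\le\rho$, so $f_h>y$ as well.

Thus all scores inside $\widehat S$ exceed $y\ge0$, and all scores outside are at most $y$. By (a), $y=0$ or $|\widehat S|=K$. In either case $\widehat S$ maximizes $\sum_{i\in S}f_i$ over all assortments. By (5), $R(S)\le\rho$ for every $S$. ∎

**Proof of Lemma B.3.** By Lemma B.1, $\widehat S=S^\star$. Hence $R^\star-2\epsilon\le z^-\le R^\star\le z^+\le R^\star+2\epsilon$. We claim that, for all $i\in S^\star$,
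$$\eta_i-y\ge5\epsilon W_i\qquad\text{and}\qquad\phi_iy\le\epsilon(W_i+v_i).\tag{9}$$

If $y=0$, this follows from Lemma B.4(i), and (a) holds. If $y>0$, then $|S^\star|=K$ by Lemma B.4(ii). Let $j$ attain $y$. By Lemma B.4(iv),
$$y=\overline v_j(r_j-R^\star)+\overline v_j(R^\star-z^-)\le\eta_j+\epsilon\omega+5\epsilon v_j.$$
Lemma B.4(iii) and $\Delta\ge6\epsilon$ give the first part of (9). Consequently $y<\min_{i\in S^\star}\eta_i$, so $y\le\min\{v_i,1/K\}$ for every $i\in S^\star$. This gives (a), and by (3) it gives the second part of (9).

If $v_i\le W_i$, then
$$\frac{v_i}{\underline v_i}\big(\underline v_i(r_i-z^+)-y\big)\ge\eta_i-2\epsilon v_i-(1+\phi_i)y\ge\epsilon W_i>0,$$
so $i\notin U$. At most one item of $S^\star$ has $v_i>W_i$, so $|U|\le1$.

If $U=\{h\}$, then (8) and (9) give $\mu\le R^\star-5\epsilon$. Hence $\hat\mu+\epsilon\le R^\star-3\epsilon<z^-$, and the test passes. ∎

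### B.3 Proof of Corollary 4.2

With uniform revenues, $S^\star$ consists of the $K$ heaviest items. The rule is therefore correct whenever the intervals contain the weights.

Suppose the intervals are $\epsilon$-accurate with $\epsilon\le\Delta/6$, and let $i\in S^\star$ and $j\notin S^\star$. If $v_i>4v_j$, then $\underline v_i\ge v_i/2>2v_j\ge\overline v_j$. Otherwise, use $0<\eta_j\le\min\{v_j,1/K\}$, $v_j\le v_i\le4v_j$, (3) and Lemma B.4(iii):
$$(1+\phi_i)(1+\phi_j)\eta_j\le\eta_j+(\phi_i+2\phi_j)\eta_j\le\eta_j+\epsilon(3\omega+6v_j)<\eta_i.$$
Dividing by $1-R^\star$ gives $(1+\phi_j)v_j<v_i/(1+\phi_i)$, so again $\overline v_j<\underline v_i$.

The algorithm thus stops by phase $s^\star$. Proposition 3.4 and Theorem 3.5 give the bound, as in Appendix B.1. ∎

### B.4 Proofs of Theorem 4.3 and Corollary 4.4

We may pad an algorithm with empty offers so that it makes exactly $n$ offers $S_1,\dots,S_n$, with outcomes $i_1,\dots,i_n$. Let $\mathrm{kl}$ denote binary relative entropy. For two choice models $p,p'$ and any event $E$, the chain rule and data processing give
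$$\mathrm{kl}\big(\mathbb P(E),\mathbb P'(E)\big)\le\mathbb E\sum_{t=1}^n\mathrm{KL}\big(p(\cdot\mid S_t)\,\|\,p'(\cdot\mid S_t)\big).\tag{10}$$

**A family of instances.** Put
$$k=d-1,\qquad\sigma=36K\omega_B\Delta_0\le2^{-8},\qquad b=\min\{B,1+\log K\}-\tfrac12,\qquad\nu=(2B)^{-1/2}.$$
Take $M\le N-K+1$ unit vectors $x_1,\dots,x_M\in\mathbb R^k$ with $\langle x_i,x_j\rangle\le1/2$ for $i\ne j$. For $\|\vartheta\|\le\sigma$, let $\theta(\vartheta)=(-b/\sqrt{1-\nu^2},\ \vartheta/\nu)$. All revenues equal $1$, and the items are as follows.

| Items | Feature vector | Utility |
|---|---|---|
| Candidates $j\in[M]$ | $(\sqrt{1-\nu^2},\ \nu x_j)$ | $-b+\langle x_j,\vartheta\rangle$ |
| $K-1$ fixed items | $\big((1-\frac1{2b})\sqrt{1-\nu^2},\ 0\big)$ | $-b+\frac12$ |
| All others | $(\sqrt{1-\nu^2},\ 0)$ | $-b$ |

Since $b\ge1/2$, all features have norm at most $1$. Also $\|\theta(\vartheta)\|^2\le B(B-\frac12)+2B\sigma^2\le B^2$. Write $p_\vartheta$ for the choice probabilities, and $\mathbb P_i$ for the law of the interaction under $\vartheta_i:=\sigma x_i$.

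Here $R(S)=1-1/W(S)$. Under $\vartheta_i$, the optimum consists of the fixed items and candidate $i$. Let $E_i$ be the event that this set is returned. Every other assortment has total weight smaller by at least $e^{-b}(e^\sigma-e^{\sigma/2})\ge e^{-b}\sigma/2$.

Let $V=Ke^{1/2-b}=\max\{1,Ke^{1-B}\}\le e\,\omega_B$. Then $W(S^\star)\le2V$, and
$$\Delta\ge\frac{e^{-b}\sigma}{8V^2}=\frac{\sigma}{8\sqrt e\,KV}\ge\frac{\sigma}{36K\omega_B}=\Delta_0.$$

We will need vectors $x_i$ of which few lie in any one spherical cap.

**Lemma B.5 (Spread code).** Let $4\le M\le e^{k/16}$ and $t_0=\sqrt{8\log M/k}$. There are unit vectors $x_1,\dots,x_M\in\mathbb R^k$ with pairwise inner products at most $1/2$ such that, for every unit vector $h$, fewer than $k$ indices satisfy $\langle x_i,h\rangle>t_0$.

*Proof.* Draw the $x_i$ independently and uniformly from $\{\pm k^{-1/2}\}^k$. By Hoeffding's inequality, the first property fails with probability at most $\binom M2e^{-k/8}\le1/2$.

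If the second property fails, some set $I$ of size $k$ has $\|\sum_{i\in I}x_i\|>kt_0$. For fixed $I$, the coordinates of this sum are independent and $1$-sub-Gaussian, so each coordinate $Z$ has $\mathbb Ee^{Z^2/4}\le\sqrt2$. By Markov's inequality and a union bound, the failure probability is at most
$$M^k\,2^{k/2}e^{-k^2t_0^2/4}=(\sqrt2/M)^k<1/2.\qquad∎$$

**Proof of Theorem 4.3.** We treat the three terms of $\Psi$ separately.

**Step 1: $T^\star=\Omega(d\log(1/\delta)/\sigma^2)$.** Take $M=k$ and let the $x_i$ be the standard basis. Let $\mathbb P_0$ be the law under $\vartheta=0$. Put $p=p_0(i\mid S)$, with $p=0$ if $i\notin S$. Then
$$\mathrm{KL}\big(p_0(\cdot\mid S)\,\|\,p_{\vartheta_i}(\cdot\mid S)\big)=\log\big(1+p(e^\sigma-1)\big)-p\sigma\le p\sigma^2.$$
These divergences sum over $i$ to at most $\sigma^2$.

At least $k-1$ indices have $\mathbb P_0(E_i)\le1/2$, whereas $\mathbb P_i(E_i)\ge1-\delta$. Summing (10) over them gives
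$$n\sigma^2\ge(k-1)\,\mathrm{kl}\big(\tfrac12,1-\delta\big)\ge\frac{d-2}2\log\frac1{4\delta}.$$
This suffices because $d\ge3$ and $\delta\le1/8$.

**Step 2: $T^\star=\Omega(d\min\{d,\log N\}/\sigma^2)$.** For $k<400$ this follows from Step 1. For $k\ge400$, take the vectors of Lemma B.5 with $M=\min\{N-K+1,\lfloor e^{k/16}\rfloor\}$. Then $M\ge k^4$ and $\log M=\Omega(\min\{d,\log N\})$. Set
$$n_0=\lfloor2^{-15}\sigma^{-2}\log M\rfloor\ge2^{-16}\sigma^{-2}\log M,\qquad n=kn_0,\qquad A=M^{1/32}.$$
We show that $n$ offers do not suffice.

*A reference law.* Let $\ell_t(\vartheta)=-\log p_\vartheta(i_t\mid S_t)$. Set $x_j=0$ for all outcomes that are not candidates. Then $\ell_t$ is convex, with gradient $\sum_jp_\vartheta(j\mid S_t)x_j-x_{i_t}$ of norm at most $2$.

Run projected gradient descent on these losses over the ball $\|\vartheta\|\le\sigma$, starting from $\hat\vartheta_1=0$ with step size $\lambda=\sigma t_0/(2\sqrt n)$. Let $\mathbb Q$ be the law of the interaction when $i_t$ is drawn from $p_{\hat\vartheta_t}(\cdot\mid S_t)$. The likelihood ratio of $\mathbb P_i$ to $\mathbb Q$ after $t$ rounds is
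$$Z_{i,t}=\exp\sum_{s\le t}\big(\ell_s(\hat\vartheta_s)-\ell_s(\vartheta_i)\big).$$

*Few ratios are large at any one time.* Convexity and the nonexpansiveness of projection give
$$\ell_s(\hat\vartheta_s)-\ell_s(\vartheta_i)\le\frac{\|\hat\vartheta_s-\vartheta_i\|^2-\|\hat\vartheta_{s+1}-\vartheta_i\|^2}{2\lambda}+2\lambda.$$
Fix $t\le n$ and write $\hat\vartheta_{t+1}=\varrho h$ with $\varrho\ge0$ and $\|h\|=1$. If $\langle x_i,h\rangle\le t_0$, telescoping yields
$$\log Z_{i,t}\le\frac{2\sigma t_0\varrho-\varrho^2}{2\lambda}+2\lambda n\le\frac{\sigma^2t_0^2}{2\lambda}+2\lambda n=2\sigma t_0\sqrt n\le\log A.$$
By Lemma B.5, on every sample path and for every $t\le n$,
$$\#\{i:Z_{i,t}>A\}<k.\tag{11}$$

*Ratios grow slowly.* Since $\ell_t$ is $2$-Lipschitz, $Z_{i,t}/Z_{i,t-1}\in[e^{-4\sigma},e^{4\sigma}]$. Its conditional mean under $\mathbb Q$ is $1$. Its conditional second moment is therefore at most $1+\sinh^2(4\sigma)\le e^{16\sigma^2}$. Over $n_0$ rounds these factors multiply to at most $e^{16\sigma^2n_0}\le A^2$.

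For $l\in[k]$, let $F_{i,l}=\{Z_{i,(l-1)n_0}\le A<Z_{i,ln_0}\}$. By the Cauchy–Schwarz inequality,
$$\begin{aligned}\mathbb P_i(F_{i,l})&\le\Big(\mathbb E_{\mathbb Q}\big[Z_{i,ln_0}^2\mathbf 1\{Z_{i,(l-1)n_0}\le A\}\big]\Big)^{1/2}\,\mathbb Q(Z_{i,ln_0}>A)^{1/2}\\&\le A^2\,\mathbb Q(Z_{i,ln_0}>A)^{1/2}.\end{aligned}$$
Since $Z_{i,0}=1$, the event $\{Z_{i,n}>A\}$ is contained in $\bigcup_lF_{i,l}$. Average over $i$ using Jensen's inequality and (11), and sum over $l$. With $M\ge k^4\ge400^4$, we get
$$\frac1M\sum_i\mathbb P_i(Z_{i,n}>A)\le kA^2\sqrt{k/M}\le M^{-1/16}<\frac14.$$

*Conclusion.* The events $E_i$ are disjoint, so
$$\frac1M\sum_i\mathbb P_i(E_i,\ Z_{i,n}\le A)\le\frac AM\sum_i\mathbb Q(E_i)\le\frac AM<\frac14.$$
Some $i$ therefore has $\mathbb P_i(E_i)<1/2$, and $T^\star>n$.

**Step 3: $T^\star=\Omega(\log(1/\delta)/\Delta_0^2)$.** For $K=1$ this follows from Step 1. For $K\ge2$, let $a_1$ be a unit vector and let all other features be zero. Let $r_1=1$ and $r_2=1/2$, and let all other revenues be zero. Consider the two instances with $\theta^\star=a_1\log v_1$ and $v_1=1\pm20\Delta_0$. Then
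$$R(\{1\})-R(\{1,2\})=\frac{v_1-1}{2(v_1+1)(v_1+2)}.$$
This difference has absolute value at least $\Delta_0$ and opposite signs in the two instances. Both revenues exceed $0.49$, and every other assortment earns at most $0.38$. So both instances have gap at least $\Delta_0$, and their optima differ.

The second derivative of $\log W(S)$ in $u_1$ is at most $1/4$. Hence each offer contributes $O(\Delta_0^2)$ to the right side of (10). For the event that $\{1\}$ is returned, the left side is at least $\mathrm{kl}(1-\delta,\delta)=\Omega(\log(1/\delta))$.

The largest of the three bounds is at least their average. Substituting $\sigma=36K\omega_B\Delta_0$ proves the theorem. ∎

**Proof of Corollary 4.4.** Use the known-gap variant in Theorem 4.1. The hypothesis gives $1/\kappa_1\le4e^B\le4/(K\omega_B\Delta_0)^2$. By (4), the additive term is then $O(\Psi(\delta)/\Delta_0^2)$. Theorem 4.3 gives the matching lower bound. ∎
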